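# Endpoint Rule for the Exact Absolute Value Penalty Function Method in Interval-Valued Optimization: A Series–Parallel Characterization for Bounded Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the exact $l_1$ penalty threshold for the whole LU-optimal set of an interval-valued problem is determined by the thresholds of its two endpoint problems. The feasible set is assumed to be compact, with each constraint active somewhere on it. For linear constraints, we prove that this is so for all affine interval objectives if and only if the constraints, apart from a decoupled block of equalities, describe the unit flows of a series–parallel network. These are also exactly the systems for which a penalized linear objective is exact whenever it is bounded below. For every other linear system, rescaling the constraints makes the endpoint estimate wrong by an arbitrarily large factor. For a nondegenerate system in $\mathbb R^n$, a suitable scaling limits this factor to $n$, which is sharp. For $n\ge2$ and $C^3$ constraints with positive definite Hessians and independent active gradients, the endpoint problems determine the threshold if and only if every Lagrange multiplier is a convex function of the cost vector. This allows at most $n+1$ constraints and gives an explicit criterion for balls.

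**Keywords** Interval-valued optimization problem · Exact absolute value penalty function method · Penalty threshold · LU-optimal solution · Series–parallel network

**Mathematics Subject Classification** 49M30 · 90C05 · 90C25 · 90C29

## 1 Introduction

In interval-valued optimization, an imprecise cost is represented by a lower function $f^L$ and an upper function $f^U$. Ishibuchi and Tanaka [1] compared such costs by order relations between intervals, and Wu [2] gave optimality conditions for the resulting LU-optimal solutions. These solutions usually form a continuum. Much work in the field therefore seeks to reduce an interval problem to its best and worst cases (see, for example, Hladík [3], Radová Garajová and Rada [4]).

Exact penalization goes back to Eremin [5] and Zangwill [6]. For a scalar convex problem, the threshold of the $l_1$ penalty is the least maximum norm of a Lagrange multiplier (see Han and Mangasarian [7]). Mangasarian [8] bounded it by means of a strictly feasible point. Clarke's penalization by the distance function [9] was extended to vector objectives by Ye [10]. Jayswal and Banerjee [11] applied the $l_1$ penalty to differentiable interval-valued problems. Antczak [12] treated the convex nondifferentiable case and required one parameter to recover the entire LU-optimal set.

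The bound in [12] involves the multipliers at a given LU-optimal point. To obtain a common parameter from it, one must already know the solution set, which can have exponentially many pieces even for linear data (Murty [13]). It is natural to solve only the two problems with objectives $f^L$ and $f^U$ and to take the larger threshold. We call this the *endpoint rule*. A second question comes from the converse result [12, Theorem 3.2], which is stated without a lower bound on the parameter. Example 3.2 below shows that such a bound is needed in general. We therefore ask for which constraints solvability of the penalized problem already implies exactness.

In this paper, we answer both questions for affine objectives on bounded polyhedra. After never-active constraints are discarded, the answer to both is that the system must be series–parallel (Theorem 3.1). Degenerate, redundant and equality constraints are allowed. For series–parallel systems, we also bound the threshold of every Lipschitz interval objective, convex or not. Theorem 3.2 measures the failure of the rule for other systems. We then turn to nonlinear constraints. Theorem 4.1 gives a necessary condition in the convex nondifferentiable case under Slater's condition. Theorem 4.2 characterizes the rule for smooth constraints with positive definite Hessians and independent active gradients.

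The combinatorial part of the argument has classical roots. Duffin [14] characterized series–parallel networks by the consistent orientation of their paths. Results of Zaslavsky [15] and Brylawski [16] relate them to hyperplane arrangements with one bounded region. We use the characterization of read-once Boolean functions due to Gurvich [17] and Karchmer et al. [18]. The sign argument for balls is of the kind used by Cottle and Veinott [19]. A different question of exactness for all data, concerning affine recourse, is studied in [20]. To our knowledge, the link between these structures and penalty thresholds is new.

## 2 Preliminaries and Penalty Thresholds in Interval-Valued Optimization

We use standard convex analysis, including the minimax theorem and Gordan's theorem of the alternative, as in [21]. The symbol $\partial$ denotes Clarke's generalized gradient [9], which is the usual subdifferential for a convex function.

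Let $g_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,m\}$, be convex, and put
$$D=\{x:g_i(x)\le0,\ i\in I\},\qquad p(x)=\sum_{i\in I}g_i^+(x),\qquad I(x)=\{i:g_i(x)=0\}.$$
An affine equality $h=0$ is entered as the pair $h\le0$, $-h\le0$, and so contributes $|h|$ to $p$. A set $J\subset I$ is *compatible* if $J\subset I(x)$ for some $x\in D$.

**Throughout, $D$ is nonempty and compact, and every $g_i$ is nonconstant and active at some point of $D$.** Deleting a never-active constraint changes neither $D$ nor the values of $p$ near $D$.

Fix a compact convex set $S$ with $D\subset\operatorname{int}S$. An *interval objective* is $f=[f^L,f^U]$, where $f^L,f^U$ are Lipschitz near $S$ and $f^L\le f^U$ on $S$. It is convex, or affine, if both endpoint functions are. We consider the problems
$$(P)\quad\min_{x\in D}f(x),\qquad\qquad(P_1(c))\quad\min_{x\in S}\ [f^L(x)+cp(x),\,f^U(x)+cp(x)].$$

**Definition 2.1** [2] An admissible point of either problem is *LU-optimal* if no admissible point makes one endpoint of the objective smaller and the other no larger.

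**Definition 2.2** The *threshold* $\bar c(f)\in[0,\infty]$ is the infimum of all $c_0\ge0$ such that $(P)$ and $(P_1(c))$ have the same LU-optimal solutions for every $c>c_0$. For a real function $\varphi$, we put $\bar c(\varphi)=\bar c([\varphi,\varphi])$.

**Remark 2.1** Suppose that, for every $x\in S\setminus D$, there is $y\in D$ with
$$f^L(y)<f^L(x)+cp(x),\qquad f^U(y)<f^U(x)+cp(x).\tag{1}$$
Then no infeasible point is LU-optimal in $(P_1(c))$. Moreover, a feasible point dominated by an infeasible one is also dominated by a feasible one. Hence the two solution sets coincide.

**Proposition 2.1** *Let $f$ be convex and $f_\lambda=\lambda f^L+(1-\lambda)f^U$. Then $\bar c(f)=\sup_{0\le\lambda\le1}\bar c(f_\lambda)$. For a convex real objective $\varphi$, one has $\bar c(\varphi)\le c$ if and only if $\varphi+cp\ge\min_D\varphi$ on $S$.*

*Proof* Let $t$ be the least $c\ge0$ such that $f_\lambda+cp\ge\min_Df_\lambda$ on $S$ for all $\lambda\in[0,1]$, with $t=\infty$ if there is none. If $c>t$ and $x\in S\setminus D$, then
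$$\min_{y\in D}\max_\lambda\big(f_\lambda(y)-f_\lambda(x)-cp(x)\big)=\max_\lambda\min_{y\in D}\big(f_\lambda(y)-f_\lambda(x)-cp(x)\big)<0.$$
This gives (1), so $\bar c(f)\le t$.

Conversely, suppose that the solution sets coincide for some $c$. For $0<\lambda<1$, a minimizer of $f_\lambda+cp$ on $S$ is LU-optimal in $(P_1(c))$, and hence feasible. Thus $f_\lambda+cp\ge\min_Df_\lambda$ on $S$. By continuity this also holds for $\lambda=0,1$, so $c\ge t$.

Hence $\bar c(f)=t$. Applying this also to degenerate intervals gives both assertions. ∎

For $\xi\in\mathbb R^n$, put $\gamma(\xi)=\bar c(-\langle\xi,\cdot\rangle)$, and let $F(\xi)$ be the set of maximizers of $\langle\xi,\cdot\rangle$ on $D$. A *multiplier* of $\xi$ at $x\in D$ is a vector $\mu\ge0$, supported in $I(x)$, with $\xi\in\sum_i\mu_i\partial g_i(x)$. Its existence implies $x\in F(\xi)$.

For any $x\in F(\xi)$, Proposition 2.1 shows that $\gamma(\xi)\le c$ exactly when $\xi\in c\,\partial p(x)$. This gives the classical formula
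$$\gamma(\xi)=\min\{\|\mu\|_\infty:\mu\text{ is a multiplier of }\xi\text{ at }x\}.\tag{2}$$
In particular, $\gamma$ is the gauge of the compact set
$$K=\{\xi:\gamma(\xi)\le1\}=\bigcup_{x\in D}\partial p(x).$$
From now on, the constraints are affine or satisfy Slater's condition. Thus $0<\gamma(\xi)<\infty$ for $\xi\ne0$.

**Definition 2.3** The constraint system obeys the *endpoint rule* if
$$\bar c(f)=\max\{\bar c(f^L),\bar c(f^U)\}\tag{3}$$
for every affine interval objective $f$. Its *gap* $\kappa\ge1$ is the supremum of the ratio of the left side of (3) to the right side, over nonconstant affine $f$. For positive weights $w=(w_i)$, we write $\gamma_w$ and $\kappa(w)$ for the corresponding quantities of the system $w_ig_i\le0$.

**Remark 2.2** Since $S$ is bounded, any two vectors are the gradients of the endpoints of an affine interval objective. By Proposition 2.1, the endpoint rule is therefore equivalent to convexity of $K$, that is, of $\gamma$. Considering the segment between $\xi/\gamma(\xi)$ and $\eta/\gamma(\eta)$, we also get
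$$\gamma(\xi+\eta)\le\kappa\,\big(\gamma(\xi)+\gamma(\eta)\big).\tag{4}$$
No formula other than (3) can express the threshold through the two endpoint thresholds. Indeed, if $\bar c(f)=\Phi(\bar c(f^L),\bar c(f^U))$ for all affine $f$, then $\Phi(1,1)=1$. The same segments then show that $\gamma$ is subadditive.

**Definition 2.4** A *series–parallel network* is a directed graph with a source and a sink that is built from single arcs by two operations. Series composition identifies the sink of one network with the source of another. Parallel composition identifies the two sources and also the two sinks. A *unit flow* assigns real numbers, of either sign, to the arcs, with net outflow $1$ at the source and $0$ at every inner node.

By induction, such a network is acyclic, and each arc lies on a directed source–sink path. Moreover, every simple source–sink path of the underlying undirected graph is directed [14]. We need the following result, usually stated for read-once Boolean functions. A *transversal* of a family of sets is a set that meets all its members.

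**Theorem 2.1** [17, 18] *Let $\mathcal P$ be a nonempty family of nonempty, pairwise incomparable sets with finite union $E$. Suppose that each member of $\mathcal P$ meets each minimal transversal in exactly one element. Then $\mathcal P$ is the family of source–sink paths of a series–parallel network with arc set $E$.*

## 3 The Endpoint Rule for Interval-Valued Problems with Linear Constraints

In this section, $g_i(x)=\langle a_i,x\rangle-b_i$, and $s_i=-g_i$ is the slack. The vectors $a_i$ span $\mathbb R^n$, because $D$ is bounded. A *basic solution* is a point, feasible or not, at which $n$ constraints with independent gradients are active.

Let $I_0$ index the constraints that vanish on all of $D$, and let $I_1=I\setminus I_0$. Put $V_k=\operatorname{span}\{a_i:i\in I_k\}$ for $k=0,1$.

**Definition 3.1** The system is *series–parallel* if the following two conditions hold:

1. $V_0\cap V_1=\{0\}$.
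2. Either $I_1=\emptyset$, or there are a series–parallel network with arc set $I_1$ and numbers $d_i>0$ such that $x\mapsto(s_i(x)/d_i)_{i\in I_1}$ maps $\mathbb R^n$ onto the set of unit flows.

This property is unchanged by positive rescaling of the constraints. We now state the main result.

**Theorem 3.1** *For affine constraints satisfying the standing assumptions, the following are equivalent.*

*(a) The endpoint rule holds.*

*(b) There is a convex function $\varphi_0:\mathbb R^n\to\mathbb R$ such that (3) holds whenever $f^L-\varphi_0$ and $f^U-\varphi_0$ are affine.*

*(c) Every interval objective, convex or not, satisfies*
$$\bar c(f)\le\sup\{\gamma(-\zeta):\ \zeta\in\partial f^L(x)\cup\partial f^U(x),\ x\in S\}.$$

*(d) If $\ell$ is linear, $c>0$, and $\ell+cp$ is bounded below on $\mathbb R^n$, then every minimizer of $\ell$ on $D$ minimizes $\ell+cp$ on $\mathbb R^n$.*

*(e) Every basic solution is feasible.*

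*(f) The system is series–parallel.*

Before proving it, we establish two propositions. Both involve the condition

> **(A)** for every $u\in\mathbb R^n$, the set $I_+(u)=\{i:\langle a_i,u\rangle>0\}$ is compatible.

**Proposition 3.1** *If $K$ is convex, then (A) holds.*

*Proof* The support function of $K$ is differentiable almost everywhere. Hence the vectors $u$ for which $\langle\cdot,u\rangle$ has a unique maximizer $\xi^*$ on $K$ are dense. A small perturbation of $u$ can only enlarge $I_+(u)$, so it suffices to treat such $u$.

Let $J$ be a maximal compatible subset of $I_+(u)$, and put $\xi=\sum_{i\in J}a_i$. Then $\xi\in K$ and
$$F(\xi)=\{x\in D:J\subset I(x)\}.\tag{5}$$
Since $D$ is a polytope, $F(\eta)\subset F(\xi)$ for all $\eta$ near $\xi$. If such an $\eta$ lies in $K$, then
$$\eta=\sum_{i\in I(x)}\mu_ia_i\quad\text{with }x\in F(\xi),\ \ 0\le\mu_i\le1.$$
Maximality of $J$ gives $I(x)\cap I_+(u)=J$. Therefore $\langle\eta,u\rangle\le\langle\xi,u\rangle$.

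Thus $\xi$ is a local maximizer of a linear function on the convex set $K$, and so $\xi=\xi^*$. By (5), every constraint in $J$ is active throughout $F(\xi^*)$. Each $i\in I_+(u)$ belongs to some such $J$, because $\{i\}$ is compatible. Hence all of $I_+(u)$ is active on $F(\xi^*)$. ∎

**Proposition 3.2** *Conditions (A), (e) and (f) are equivalent.*

*Proof* Assume (A). For a basis $(a_i)_{i\in J}$, choose $u$ with $\langle a_i,u\rangle=1$ for $i\in J$. Then $J$ is compatible, which proves (e).

Now assume (e). Every independent family extends to a basis, so it is active at some vertex of $D$. We prove (A) and (f) in three steps.

*Step 1.* Call $C\subset I$ a *cut* if $(a_i)_{i\in C}$ is minimally dependent and there is an identity
$$\sum_{i\in C}\lambda_is_i(x)=1\qquad\text{for all }x\in\mathbb R^n.\tag{6}$$
A cut is incompatible. For $i\in C$, the set $C\setminus\{i\}$ is active at some vertex, and there $\lambda_is_i=1$. Hence $\lambda_i>0$ and $i\in I_1$.

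Conversely, every incompatible set $T$ contains a cut. Choose a maximal independent subset $J\subset T$, a point $x\in D$ at which $J$ is active, and $i\in T$ with $s_i(x)>0$. The minimally dependent subset of $J\cup\{i\}$ contains $i$. The corresponding combination of slacks is constant, and it is nonzero at $x$. This gives (6) after scaling.

By (6), a cut satisfies $\sum_{i\in C}\lambda_ia_i=0$ with positive coefficients. So $I_+(u)$ contains no cut, and (A) follows.

*Step 2.* If $I_1=\emptyset$, then (f) holds. Otherwise, put $d_i=\max_Ds_i$ and $y_i=s_i/d_i$ for $i\in I_1$.

Let $v$ be a vertex with $s_i(v)>0$, and choose a basis $J\subset I(v)$. As in Step 1, $J\cup\{i\}$ contains a cut through $i$. By (6), $\lambda_is_i\le1$ on $D$, with equality at $v$. Hence $s_i(v)=d_i$. It follows that $y(v)$ is the incidence vector of a set $P(v)\subset I_1$, and that (6) reads
$$\sum_{i\in C}y_i(x)=1\qquad\text{for all }x\in\mathbb R^n.\tag{7}$$

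A vertex is determined by its active constraints, so the sets $P(v)$ are pairwise incomparable. Their union is $I_1$, and hence none is empty. Their transversals are exactly the incompatible sets. By Step 1, each minimal transversal is a cut. By (7), it meets each $P(v)$ exactly once. Theorem 2.1 now shows that the sets $P(v)$ are the source–sink paths of a series–parallel network.

*Step 3.* By flow decomposition, $y(D)$ is the set of nonnegative unit flows. It contains a strictly positive flow, so $y(\operatorname{aff}D)$ is the set of all unit flows.

Order the nodes topologically, and consider the arcs leaving a nonempty proper initial segment. Every source–sink path uses exactly one of them, and each of them lies on such a path. They therefore form a minimal transversal. Identity (7) for consecutive initial segments shows that $y(x)$ is a unit flow for every $x\in\mathbb R^n$.

Thus $y(\mathbb R^n)=y(\operatorname{aff}D)$. The directions of $\operatorname{aff}D$ lie in $V_0^\perp$, and the linear part of $y$ has kernel $V_1^\perp$. Hence $V_0^\perp+V_1^\perp=\mathbb R^n$, that is, $V_0\cap V_1=\{0\}$. This proves (f).

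Finally, assume (f), and let $x$ be a basic solution with basis $J$. Then $J\cap I_k$ indexes a basis of $V_k$. The constraints in $I_0$ have a common zero, so they all vanish at $x$. If $I_1\ne\emptyset$, then $(s_i(x)/d_i)_{i\in I_1}$ is the only unit flow vanishing on $J\cap I_1$. Its support contains an undirected simple source–sink path, and this path is directed. By uniqueness, the flow is the incidence vector of the path. Hence $x\in D$, which proves (e). ∎

*Proof of Theorem 3.1* Put $Z=\{\sum_i\mu_ia_i:0\le\mu_i\le1\}$. This set is convex and contains $K$. Its support function is $\rho(u)=\sum_i\langle a_i,u\rangle^+$. We prove
$$\text{(a)}\Rightarrow\text{(b)}\Rightarrow\text{(A)}\Rightarrow K=Z\Rightarrow\text{(c)}\Rightarrow\text{(a)},\qquad\text{(d)}\Leftrightarrow K=Z.$$
Proposition 3.2 then completes the proof.

For (a) ⇒ (b), take $\varphi_0=0$.

Assume (b). By Proposition 2.1, the sets
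$$K_c=\{\xi:\bar c(\varphi_0-\langle\xi,\cdot\rangle)\le c\}=\bigcup_{x\in D}\big(\partial\varphi_0(x)+c\,\partial p(x)\big)$$
are convex. Since $\partial\varphi_0$ is bounded on $D$, the sets $K_c/c$ converge to $K$ in the Hausdorff distance as $c\to\infty$. Thus $K$ is convex, and Proposition 3.1 gives (A).

Assume (A), and let $\xi=\sum_i\mu_ia_i$ with $\mu\ge0$. Among the representations $\xi=\sum_i\nu_ia_i$ with $0\le\nu\le\mu$, choose one minimizing $\sum_i\nu_i$. No nontrivial nonnegative combination of the vectors in its support vanishes. By Gordan's theorem, this support lies in some $I_+(u)$, so it is compatible. Hence $\nu$ is a multiplier of $\xi$, and $K=Z$.

Assume $K=Z$, and let $x\in S\setminus D$. Each $\xi\in Z$ is a subgradient of $p$ at a feasible point, so
$$\min_{z\in D}\rho(x-z)=\max_{\xi\in Z}\min_{z\in D}\langle\xi,x-z\rangle\le p(x).$$
Let $z$ attain the minimum, and let $\Lambda$ be the supremum in (c). Lebourg's mean value theorem [9, Theorem 2.3.7] gives a generalized gradient $\zeta$ of $f^L$ at a point of $[x,z]$ such that
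$$f^L(z)-f^L(x)=\langle-\zeta,x-z\rangle\le\gamma(-\zeta)\,\rho(x-z)\le\Lambda p(x).$$
The same estimate holds for $f^U$. Remark 2.1 now gives (c).

For affine $f$, condition (c) is one inequality in (3), and Proposition 2.1 gives the other. Hence (c) implies (a).

Finally, $p-\rho$ is bounded on $\mathbb R^n$. So $cp-\langle\xi,\cdot\rangle$ is bounded below exactly when $\xi\in cZ$. It is minimized by the points of $F(\xi)$ exactly when $\xi\in cK$. Therefore (d) is equivalent to $K=Z$. ∎

Call a system *nondegenerate* if the active gradients are linearly independent at every feasible point.

**Corollary 3.1** *A nondegenerate affine system obeys the endpoint rule if and only if $D$ is affinely equivalent to a product of simplices.*

*Proof* Here $I_0=\emptyset$, and the constraints correspond bijectively to the facets of $D$. A product of simplices corresponds to bundles of parallel arcs joined in series, so it obeys the rule.

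Conversely, assume the rule, and suppose that two distinct cuts share an index $i$. At a vertex with $y_i=1$, all their other members are active. Subtracting the two identities (7) then contradicts nondegeneracy. Thus the cuts partition $I$. By Step 3 above, $y(D)$ is defined by $y\ge0$ and the equations (7), so it is a product of simplices. ∎

We next measure the failure of the rule. The following lemma also applies to convex constraints under Slater's condition.

**Lemma 3.1** *Suppose that $\sup_w\kappa(w)<\infty$, and let $J\subset I$. Let $\xi=\sum_{k=1}^Nt_k\zeta_k$, where $t_k\ge0$, $\zeta_k\in\partial g_{i_k}(x_k)$, $x_k\in D$ and $i_k\in J\cap I(x_k)$. Then $\xi$ has a multiplier supported in $J$ at every point of $F(\xi)$.*

*Proof* Take $w_i=1$ on $J$ and $w_i=\varepsilon$ elsewhere. Then $\gamma_w(\zeta_k)\le1$. Repeated use of (4) gives $\gamma_w(\xi)\le M$, with $M$ independent of $\varepsilon$. By (2), at any fixed $x\in F(\xi)$ there is a multiplier for the original system with $\mu_i\le Mw_i$. The multiplier set at $x$ is closed, so we may pass to a limit as $\varepsilon\to0$. ∎

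**Theorem 3.2** *Let the constraints be affine.*

*(i) If the system is series–parallel, then $\kappa(w)=1$ for all $w$. Otherwise, $\sup_w\kappa(w)=\infty$.*

*(ii) Suppose that $x_0$ is strictly feasible and that at most $\sigma$ constraints are active at any feasible point. Then the weights $w_i=1/s_i(x_0)$ give $\kappa(w)\le\sigma$. In particular, every nondegenerate system has weights with $\kappa(w)\le n$.*

*(iii) For every $n\ge2$ and $\varepsilon>0$, there is a nondegenerate system in $\mathbb R^n$ with $\kappa(w)>n-\varepsilon$ for all $w$.*

*Proof* (i) The first assertion follows from Theorem 3.1. Suppose that the gaps are bounded, and let $(a_i)_{i\in J}$ be a basis. By Lemma 3.1, the vector $\sum_{i\in J}a_i$ has a multiplier supported in $J$. This multiplier equals $1$ on $J$, so $J$ is compatible. Hence (e) holds, and the system is series–parallel.

(ii) After translation and rescaling, $g_i(x)=\langle a_i,x\rangle-1$. Let $h$ be the support function of $D$. Every multiplier of $\xi$ satisfies $\sum_i\mu_i=h(\xi)$, so $h/\sigma\le\gamma\le h$. Convexity of $h$ and Proposition 2.1 give the bound.

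(iii) Choose unit vectors $a_i$ forming a $\delta$-net of the sphere, with no $n+1$ of them on an affine hyperplane. The system $\langle a_i,x\rangle\le1$ is nondegenerate. Its feasible set lies in the ball of radius $R=(1-\delta^2/2)^{-1}$. At the point $a_i$, only constraint $i$ is active.

Given $w$, normalize it so that $\min_iw_i=w_k=1$. Then $\gamma_w(a_k)=1$ and $\gamma_w\le h\le R\|\cdot\|$. Take a vertex $v$ at which $k$ is active, and put $\xi=\frac1n\sum_{i\in I(v)}a_i$. Then $\gamma_w(\xi)\le1/n$.

For $i\in I(v)$, we have $\|a_i-v\|^2=\|v\|^2-1\le R^2-1$. Hence $\|a_k-\xi\|\le2\sqrt{R^2-1}$, and (4) gives
$$1\le\kappa(w)\Big(\frac1n+2R\sqrt{R^2-1}\Big).$$
This proves the claim for small $\delta$. ∎

We illustrate the results by two examples.

**Example 3.1** Consider the pyramid
$$0\le x_1\le x_3,\qquad0\le x_2\le x_3,\qquad x_3\le1.$$
Its slacks form the parallel pairs $(x_1,x_3-x_1)$ and $(x_2,x_3-x_2)$. These pairs are joined in series, and the result is in parallel with the arc $1-x_3$. So the endpoint rule holds, although $D$ is not a product of simplices.

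For $f(x)=[-1,0]\,(x_1-x_2)$, the lower endpoint $\min\{0,x_2-x_1\}$ is neither convex nor differentiable. All generalized gradients of both endpoints lie on the segment from $0$ to $(-1,1,0)$, and $\gamma(1,-1,0)=1$. By Theorem 3.1(c), every $c>1$ recovers the whole LU-optimal set.

**Example 3.2** Let $S=[-2,2]^2$, and consider
$$\min\ [-2x_1-x_2,\ 4-x_1-2x_2]\quad\text{s.t.}\quad0\le x_1\le1,\quad0\le x_2\le1,\quad x_1+x_2\le1.$$
The five slacks are the arc flows of the Wheatstone bridge, and the basic solution $(1,1)$ is infeasible. Formula (2) gives $\bar c(f_\lambda)=\min\{1+\lambda,2-\lambda\}$. Both endpoint thresholds equal $1$, whereas $\bar c(f)=3/2$.

For $1<c<3/2$, the point $(1,1)$ minimizes $f_{1/2}+cp$. It is therefore an infeasible LU-optimal solution of $(P_1(c))$. Deleting the two redundant upper bounds restores the endpoint rule.

## 4 The Endpoint Rule for Interval-Valued Problems with Nonlinear Constraints

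We begin with the convex nondifferentiable case.

**Theorem 4.1** *Let the $g_i$ be convex and satisfy Slater's condition, and suppose that deleting any one constraint enlarges $D$. If $m>2n$, then $\sup_w\kappa(w)=\infty$.*

*Proof* Suppose that the gaps are bounded. Every vector has a multiplier, so the subgradients of active constraints at feasible points positively span $\mathbb R^n$. By Steinitz's theorem (see [22]), at most $2n$ of them already do so. Let $J$ index the constraints from which they come.

By Lemma 3.1, every $\xi$ has a multiplier supported in $J$. Hence $D$ and $\{x:g_i(x)\le0,\ i\in J\}$ have the same support function, and so they coincide. Thus $J=I$ and $m\le2n$. ∎

The cube shows that $2n$ cannot be lowered. For smooth curved constraints, one choice of weights already decides the matter.

**Theorem 4.2** *Let $n\ge2$. Suppose that the $g_i$ are of class $C^3$ with positive definite Hessians, and that the system is nondegenerate. Let $\mu(\xi)$ be the unique multiplier of $\xi$.*

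*(i) The endpoint rule holds if and only if every function $\mu_i$ is convex on $\mathbb R^n$. In particular, its validity does not depend on the weights.*

*(ii) If the rule holds, then $m\le n+1$, and every set of at most $n$ constraints is compatible.*

*(iii) If $g_i(x)=\frac12(\|x-z_i\|^2-R_i^2)$ for all $i$, then the rule holds if and only if*
$$\|z_i-z_j\|^2\ge R_i^2+R_j^2\qquad\text{for all }i\ne j.\tag{8}$$

*Proof* Nondegeneracy implies Slater's condition. For $\xi\ne0$, the set $F(\xi)$ is a single point $x(\xi)$. Uniqueness and local boundedness show that $x(\xi)$ and $\mu(\xi)$ are continuous for $\xi\ne0$. Also, $\mu$ is positively homogeneous and $\gamma=\max_i\mu_i$.

(i) If all the $\mu_i$ are convex, then so is $\gamma$. Conversely, assume that $\gamma$ is convex.

For $\emptyset\ne L\subset J\subset I$, put
$$M_J=\{x\in D:I(x)=J\},\qquad\Omega_{J,L}=\{\xi\ne0:x(\xi)\in M_J,\ \operatorname{supp}\mu(\xi)=L\}.$$
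The set $M_J$, when nonempty, is a manifold. Denote its tangent space at $x$ by $T$, and write $a_j=\nabla g_j(x)$ and $H_\mu=\sum_{j\in J}\mu_j\nabla^2g_j(x)$. The map $\Psi(x,\mu)=\sum_{j\in J}\mu_j\nabla g_j(x)$ has differential
$$(\tau,\nu)\mapsto H_\mu\tau+\sum_{j\in J}\nu_ja_j,\qquad(\tau,\nu)\in T\times\mathbb R^J.\tag{9}$$
It is bijective for $\mu\ge0$, $\mu\ne0$. Indeed, if the image is zero, then taking the scalar product with $\tau$ gives $\tau=0$, and nondegeneracy gives $\nu=0$.

Thus $\Omega_{J,L}$ is a $C^2$ manifold of codimension $|J|-|L|$. On the open set $\Omega_J=\Omega_{J,J}$, the multipliers are of class $C^2$. For $i\in J$, the gradient $u=\nabla\mu_i$ is determined there by
$$\langle u,a_j\rangle=\delta_{ij}\quad(j\in J),\qquad\langle u,H_\mu\tau\rangle=0\quad(\tau\in T).\tag{10}$$

*Step 1: the gradient does not depend on $\mu$.* Fix $x\in M_J$. Consider the positive vectors $\mu$ whose $i$th entry is strictly largest. Near each corresponding point $\Psi(x,\mu)$, the function $\mu_i$ equals the convex function $\gamma$. By (10), the tangent affine function at one of these points agrees with $\gamma$ at all the others. Hence the gradient is the same at all of them.

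So a single vector satisfies (10) for an open set of $\mu$, and by linearity for every $\mu$. Denote it by $u_i^J(x)$.

*Step 2: the Hessian is positive semidefinite on $\Omega_J$.* Let $B$ be the differential of $u_i^J$ at $x$. Differentiating the first equations in (10) and using Step 1, we get
$$\langle B\tau,a_j\rangle=-\langle u_i^J(x),\nabla^2g_j(x)\tau\rangle=0.$$
So $B$ maps $T$ into $T$. Now differentiate the identity $\nabla\mu_i(\Psi(x,\mu))=u_i^J(x)$. In the coordinates (9), the Hessian of $\mu_i$ is the bilinear form $\langle H_\mu\tau',B\tau\rangle$.

This form is symmetric, so $B$ is self-adjoint for the scalar product that $H_\mu$ defines on $T$. The form is therefore positive semidefinite exactly when the eigenvalues of $B$ are nonnegative. This condition does not involve $\mu$, and it holds when $\mu_i$ is strictly largest. Hence it holds throughout $\Omega_J$. For $i\notin J$, the function $\mu_i$ vanishes on $\Omega_J$.

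*Step 3: slopes do not decrease across hypersurfaces.* Let $L=J\setminus\{j\}\ne\emptyset$ and $W=\Omega_{J,L}$. By continuity, a neighborhood of a point of $W$ is covered by $W$, $\Omega_J$ and $\Omega_L$. By (9), the last two sets fill the two sides of $W$, and the multipliers on each side extend smoothly across $W$. The vector $u_j^J(x)$ is normal to $W$ and points into $\Omega_J$.

Since $\mu_i$ is continuous, the jump of its gradient from $\Omega_L$ to $\Omega_J$ has the form $\theta\,u_j^J(x)$. For $i=j$ we have $\theta=1$, and for $i\notin J$ we have $\theta=0$.

For $i\in L$, the jump is $u_i^J(x)-u_i^L(x)$, where $u_i^L(x)$ is given by (10) for the constraints in $L$. By nondegeneracy, $x$ lies in the closure of $M_L$. So Step 1 and continuity show that this vector, too, is independent of $\mu$. Hence $\theta$ depends only on $x$. Choosing $\mu_i$ strictly largest and using convexity of $\gamma$, we get $\theta\ge0$.

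By Sard's theorem, almost every line in a given direction avoids the origin and the manifolds of codimension at least two, and meets the hypersurfaces transversally. Steps 2 and 3 show that $\mu_i$ is convex on each such line. By continuity, it is convex on $\mathbb R^n$. Finally, rescaling the constraints only replaces $\mu_i$ by $\mu_i/w_i$.

(ii) If $I$ is compatible, then $m\le n$ and we are done. Otherwise, let $C$ be a minimal incompatible set, and fix $i\in C$. Choose $x\in D$ at which $C\setminus\{i\}$ is active, and any $y\in M_{\{i\}}$. Put $a_j=\nabla g_j(x)$ for $j\in C\setminus\{i\}$, and $a_i=\nabla g_i(y)$.

For $\lambda$ in the standard simplex of $\mathbb R^C$, let $\xi_\lambda=\sum_{k\in C}\lambda_ka_k$. The multipliers are sublinear by (i). Hence $\mu_k(\xi_\lambda)\le\lambda_k$ for $k\in C$, and $\mu_k(\xi_\lambda)=0$ for $k\notin C$. So each $\lambda$ belongs to one of the closed sets
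$$A_k=\{\lambda:\mu_k(\xi_\lambda)=\gamma(\xi_\lambda)\}$$
with $\lambda_k>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the sets $A_k$, $k\in C$, have a common point. At that point all multipliers indexed by $C$ are equal. They must vanish, since $C$ is incompatible, and so $\xi_\lambda=0$.

The vectors $a_j$, $j\ne i$, are independent, so $\lambda_i>0$. Thus $-a_i$ lies in the cone they generate. As $y$ varies, the positive multiples of $a_i$ fill the nonempty open set $\Omega_{\{i\}}$. Hence $|C|=n+1$, and we may choose $y$ with $-a_i$ interior to this cone.

The vectors $a_k$, $k\in C$, then positively span $\mathbb R^n$. Sublinearity gives $\mu_l\equiv0$ for $l\notin C$. Every constraint is active somewhere, so $C=I$. This proves (ii).

(iii) Assume the rule, and let $i\ne j$. By (ii), both constraints are active at some $x\in D$. For $y\in M_{\{i\}}$, formula (10) shows that $(y-z_i)/R_i^2$ is a gradient of the sublinear function $\mu_i$. Hence
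$$\langle y-z_i,x-z_j\rangle\le R_i^2\,\mu_i(x-z_j)=0.$$
Letting $y\to x$ gives $\langle x-z_i,x-z_j\rangle\le0$, which is (8).

Conversely, (8) implies $\langle x-z_j,x-z_k\rangle\le0$ for all $x\in D$ and $j\ne k$. Fix $\xi\ne0$, $x=x(\xi)$ and $i\in I(x)$. The Gram matrix of the active gradients is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence some nonnegative combination $u$ of these gradients satisfies $\langle u,x-z_j\rangle=\delta_{ij}$ for $j\in I(x)$. Since $x\in F(u)$,
$$\langle u,y-z_j\rangle\le\langle u,x-z_j\rangle\le\delta_{ij}\qquad(y\in D,\ j\in I).$$
It follows that $\langle u,\eta\rangle\le\mu_i(\eta)$ for all $\eta$, with equality at $\xi$. If $i\notin I(x)$ or $\xi=0$, then $u=0$ has the same property. Thus every $\mu_i$ is convex. ∎

**Example 4.1** Take $n+1$ unit balls centered at the vertices of a regular simplex with edge $\sqrt2$. The center of the simplex is strictly feasible, and by symmetry each constraint is active somewhere. At a feasible point, the active gradients lie in an open half-space and have nonpositive scalar products, so they are independent. By (8), the endpoint rule holds. Hence the bound $m\le n+1$ is attained.

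## 5 Conclusions

We have determined when two scalar problems give the exact $l_1$ penalty threshold for the whole LU-optimal set of every affine interval objective on a bounded polyhedron. With never-active constraints discarded, this happens precisely for series–parallel systems. On the same systems, and only on them, a penalized linear objective is exact whenever it is bounded below. For nondegenerate systems in general, the two problems determine the threshold within a factor $n$ after rescaling, and this factor cannot be improved.

For nonlinear constraints the results are less complete. The classification is explicit for nondegenerate intersections of balls. For other smooth constraints with positive definite Hessians it is expressed through the multipliers, and for nondifferentiable constraints we have only a necessary condition. A structural description of these systems remains open, and unbounded feasible sets are not treated here.

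## References

1. Ishibuchi, H., Tanaka, H.: Multiobjective programming in optimization of the interval objective function. Eur. J. Oper. Res. **48**, 219–225 (1990)
2. Wu, H.C.: The Karush–Kuhn–Tucker optimality conditions in an optimization problem with interval-valued objective function. Eur. J. Oper. Res. **176**, 46–59 (2007)
3. Hladík, M.: Optimal value bounds in nonlinear programming with interval data. TOP **19**, 93–106 (2011)
4. Radová Garajová, E., Rada, M.: Heuristics for the worst optimal value of interval transportation problems. arXiv:2602.01209 (2026)
5. Eremin, I.I.: The penalty method in convex programming. Cybern. Syst. Anal. **3**, 53–56 (1967)
6. Zangwill, W.I.: Nonlinear programming via penalty functions. Manag. Sci. **13**, 344–358 (1967)
7. Han, S.P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. **17**, 251–269 (1979)
8. Mangasarian, O.L.: Sufficiency of exact penalty minimization. SIAM J. Control Optim. **23**, 30–37 (1985)
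9. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
10. Ye, J.J.: The exact penalty principle. Nonlinear Anal. **75**, 1642–1654 (2012)
11. Jayswal, A., Banerjee, J.: An exact $l_1$ penalty approach for interval-valued programming problem. J. Oper. Res. Soc. China **4**, 461–481 (2016)
12. Antczak, T.: Exactness property of the exact absolute value penalty function method for solving convex nondifferentiable interval-valued optimization problems. J. Optim. Theory Appl. **176**, 205–224 (2018)
13. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
14. Duffin, R.J.: Topology of series-parallel networks. J. Math. Anal. Appl. **10**, 303–318 (1965)
15. Zaslavsky, T.: Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. Mem. Am. Math. Soc., No. 154 (1975)
16. Brylawski, T.H.: A combinatorial model for series-parallel networks. Trans. Am. Math. Soc. **154**, 1–22 (1971)
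17. Gurvich, V.A.: On repetition-free Boolean functions. Uspekhi Mat. Nauk **32**(1), 183–184 (1977)
18. Karchmer, M., Linial, N., Newman, I., Saks, M., Wigderson, A.: Combinatorial characterization of read-once formulae. Discrete Math. **114**, 275–282 (1993)
19. Cottle, R.W., Veinott, A.F.: Polyhedral sets having a least element. Math. Program. **3**, 238–249 (1972)
20. When is affine recourse universally exact in two-stage robust linear programs? Preprint, arXiv:2612.13389 (2026)
21. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
22. Davis, C.: Theory of positive linear dependence. Am. J. Math. **76**, 733–746 (1954)
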